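# Trust as a Perk: Which Multiple-Access Channels Can Replace a Trusted Base Station, and at What Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—In over-the-air federated learning (AirFL), receiver noise can supply differential privacy (DP), but the strongest guarantees for a multi-antenna base station (BS) assume that the BS is trusted. This paper determines when the channel can replace that trust. Every memoryless multiple-access channel defines a partition of the devices, read off from the $2\times2$ minors of its transition law. We construct a keyless one-way protocol of positive rate that delivers the sum of the inputs and reveals only the sum within each block. No protocol can hide these block sums, even with feedback. One protocol is optimal in this sense against every coalition of the BS with devices. A zero–one law follows: a channel either supports one-way secure computation of *every* finite function, or cannot securely compute a single parity. We also find the exact high-SNR slope of the secure-aggregation capacity for every Gaussian channel matrix and every family of coalitions. For $n$ devices, $t$ colluders and $m$ antennas in general position, it equals $(n-t-m)_+/(n-t-1)$. When the slope is zero, the capacity is bounded but remains positive at every SNR.

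## I. Introduction

Federated learning (FL) needs the aggregate of the local updates, and privacy asks that little else be disclosed. AirFL appears to meet both needs, since the uplink adds the transmitted signals and perturbs the result by noise [2], [3]. Liang *et al.* in [1] showed that, with a multi-antenna BS, this noise gives user-level DP without artificial noise. Their BS is trusted. A curious BS can apply several combiners, and Liu *et al.* in [4] showed that analog transmission then needs protection at the devices. With as many antennas as devices, the BS can zero-force each device separately.

This leaves a basic question: *which channels protect the devices from the receiver itself?*

Existing keyless solutions rely on additive structure. Secure compute-and-forward hides two messages from a single-antenna relay [5], [6]. Halevi *et al.* in [7] studied which functions can be computed securely through an ideal adder, and Bitansky *et al.* in [8] proved that all finite functions can, with statistical security. Other work assumes pre-shared keys [9], protects against an outside eavesdropper [10], [11], or extracts keys from a multiple-access channel by public discussion [12]. Completeness has also been studied for two interacting parties [13], where a related determinant condition appears, and for a single sender [14]. To our knowledge, no characterization was known for independent senders and one curious receiver.

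The main contributions are as follows.

- For every memoryless multiple-access channel and every coalition, we determine exactly which partial sums must leak during aggregation. A one-way protocol of positive rate attains this limit for all coalitions at once.
- We prove a zero–one law for secure computation. The universality of the ideal adder [8] extends to every channel whose transition law does not factor across a cut of the devices, and to no other.
- For unbiased private mean estimation, we show that a channel with $k$ blocks is worth $k$ trusted curators, up to a factor $1+O(\epsilon)$ in mean-square error.
- For the multi-antenna Gaussian channel, we determine the capacity pre-log of keyless secure aggregation and give a transceiver that attains it.

The central step is a secure AND gate that needs no algebraic structure. Two random codebooks are sized so that either one alone looks like noise, while the two together can be detected.

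Sec. II gives the model and Sec. III the characterization. Sec. IV treats the multi-antenna BS. Sec. V gives examples, and Sec. VI concludes.

*Notation*—We write $[n]=\{1,\dots,n\}$, $S^c=[n]\setminus S$ and $w_B=(w_i)_{i\in B}$. The matrix $\boldsymbol H_B$ consists of the columns of $\boldsymbol H$ indexed by $B$, and $(\cdot)^+$ is the pseudoinverse. Distances between laws are in total variation. Logarithms are natural, except in the binary entropy $h_2$.

## II. System Model and Problem Formulation

### A. Learning Protocol

Wireless device (WD) $i\in[n]$ holds an input $w_i$, and the BS is to obtain $f(w_1,\dots,w_n)$. In one round of FL, $w_i$ is a quantized update and $f$ is the sum modulo a large prime. More generally, $w_i$ may be a whole local dataset and $f$ a randomized training algorithm.

### B. Communication Model

WD $i$ sends symbols from a set $\mathcal X_i$, which may encode a peak-power constraint. The uplink is memoryless, with a jointly measurable density $W(y|x_1,\dots,x_n)$ relative to a $\sigma$-finite measure. Fading known only to the BS is part of $y$. The law $W$ is public.

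The WDs have independent private coins. They share no keys and do not overhear one another. In a *one-way protocol* of length $N$, each WD maps its input and coins to $N$ symbols, and the BS decodes from $Y^N$. In a *protocol with feedback*, each symbol may also depend on the earlier outputs and on the coins of the BS. This covers the noiseless downlink of [1].

*Assumption 1 (Audibility):* For each $i$, there are $x,x'$ that differ only in entry $i$ and give different output laws.

Under this assumption, any WD can *announce* a value with arbitrarily small error, by repetition while the others send fixed symbols. Without it, even non-private aggregation is impossible.

### C. Privacy Model

The BS may collude with a set $S\subseteq[n]$ of WDs that follow the protocol. The *view* $V_S$ consists of $Y^N$, the coins of the BS, and the inputs and coins of $S$.

*Definition 2.1 (Secure Computation):* A protocol *computes $f$ with error $\eta$* if, for every $w$, the law of its output is within $\eta$ of that of $f(w)$. It *reveals only $g$ to $S$, up to $\eta$,* if there is a randomized map $\mathsf{Sim}$ such that $V_S$ is within $\eta$ of $\mathsf{Sim}(w_S,g(w))$ for every $w$.

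We call $f$ *realizable against $S$* if, for every $\eta>0$, a one-way protocol has both properties with $g=f$. Protocols run on disjoint channel uses with fresh coins compose, and their parameters $\eta$ add.

## III. Privacy Analysis

### A. Preliminaries

*Definition 3.1 (Blocks):* A set $A\subseteq S^c$ *splits $W$ given $S$* if, for all $x,x'$ with $x_S=x'_S$ and almost every $y$,

$$W(y|x)\,W(y|x')=W(y|x_A,x'_{A^c})\,W(y|x'_A,x_{A^c}).\tag{1}$$

Two WDs in $S^c$ lie in the same *block* if no splitting set contains exactly one of them. The blocks form a partition $\Pi_S$ of $S^c$.

*Definition 3.2 (Interaction):* Distinct WDs $i,j\in S^c$ *interact given $S$* if $I(X_i;X_j|Y)>0$ for some independent, finitely supported inputs $X_1,\dots,X_n$ with $X_S$ constant.

*Lemma 3.1 (Structure of Blocks):* The blocks of $\Pi_S$ are the connected components of the interaction graph, and each block splits $W$ given $S$.

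*Proof:* See Appendix B. ∎

Any interaction, however weak, yields a secure gate.

*Lemma 3.2 (AND from Interaction):* If $i$ and $j$ interact given $S$, then the AND of a bit held by $i$ and a bit held by $j$ is realizable against $S$.

*Proof:* Take input laws as in Definition 3.2. Put $J=I(X_i;X_j|Y)>0$, $I_i=I(X_i;Y)$ and $I_j=I(X_j;Y)$. Independence of the inputs gives

$$I(X_i,X_j;Y)=I_i+I_j+J.\tag{2}$$

For $l\in\{i,j\}$, draw a public codebook of $\lceil e^{N(I_l+J/4)}\rceil$ words with i.i.d. entries distributed as $X_l$. If its bit is $1$, WD $l$ sends a uniformly random codeword. If its bit is $0$, it sends a fresh i.i.d. sequence. Every other WD sends i.i.d. symbols from its input law. In particular, the WDs in $S$ use no coins.

Let $Q_{ab}$ be the law of $Y^N$ when the bits are $a,b$. Then $Q_{00}=P_Y^{\otimes N}$. By soft covering (Lemma A.1), the expected distances of $Q_{10}$ and $Q_{01}$ from $Q_{00}$ tend to zero.

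The BS outputs $1$ if some pair of codewords $(u,v)$ satisfies

$$\sum_{t=1}^N\log\frac{P_{Y|X_iX_j}(y_t|u_t,v_t)}{P_Y(y_t)}\ \ge\ \tau\triangleq N\left(I_i+I_j+\tfrac34J\right).$$

Under $Q_{00}$, a fixed pair passes with probability at most $e^{-\tau}$, by Markov's inequality. Hence some pair passes with probability at most $4e^{-NJ/4}$. Under $Q_{11}$, averaged over codebooks, the transmitted pair passes with probability tending to one, by (2) and the law of large numbers.

For large $N$, some choice of codebooks therefore makes both distances and both error probabilities small. The decoder is then reliable on all four inputs. The simulator samples $Q_{11}$ if the AND is $1$, and $Q_{00}$ otherwise. ∎

To obtain a positive rate, we amplify a protocol of fixed length. Suppose a partition $\mathcal P_S$ of $S^c$ is given for each $S$ in some family. Call two input vectors *$S$-equivalent* if they agree on $S$ and have the same sum on every part of $\mathcal P_S$.

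*Definition 3.3 (Weak Adder):* An *$\eta$-weak adder* over $\mathbb F_q$ is a one-way protocol that computes the sum with error $\eta$ and has the following property. For each $S$ in the family, the laws of $V_S$ within each $S$-equivalence class all dominate one measure of mass $1-\eta$.

*Lemma 3.3 (Amplification):* Let $0<\eta\le0.01$ and $\kappa=5\eta+h_2(4\eta)$. For all large $L$, using an $\eta$-weak adder $L$ times computes sums in $\mathbb F_q^{L-2\lceil\kappa L\rceil}$ with error $e^{-\eta L/3}$. Up to the same amount, it reveals to each $S$ only the sums over the parts of $\mathcal P_S$.

*Proof:* See Appendix C. ∎

### B. What a Channel Can Hide

*Theorem 3.1 (Characterization):* Let $W$ satisfy Assumption 1.

**(a)** For every prime $p$, there is a constant $C=C(W,p)$ with the following property. For all $\ell\ge1$ and $\eta\in(0,1)$, a one-way protocol of length at most $C(\ell+\log(1/\eta))$ computes $\sum_iw_i$ in $\mathbb F_p^\ell$ with error $\eta$. Simultaneously for every $S$, it reveals only

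$$\Big(\sum_{i\in B}w_i\Big)_{B\in\Pi_S}$$

to $S$, up to $\eta$.

**(b)** Suppose a protocol, possibly with feedback, computes the sum in a finite abelian group with error $\eta$. Let the inputs be independent and uniform. Then, for every $S$ and $B\in\Pi_S$, the sum $\sum_{i\in B}w_i$ can be recovered from $V_S$ with probability at least $1-\eta$.

**(c)** For any randomized functions $f_B$ with finite domains and ranges, $(f_B(w_B))_{B\in\Pi_\emptyset}$ is realizable against the BS alone.

*Proof:* The argument has four steps.

1) **Pairs**: The gate of Lemma 3.2 gives each interacting pair a secure selection, and then a secure addition.
2) **Coalitions**: Each WD masks its input with shares assigned to these additions. Connectivity hides everything except the block sums, and Lemma 3.3 makes the rate positive.
3) **General functions**: One WD in each block prepares a randomized encoding, whose labels are delivered by selection.
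4) **Converse**: Identity (1) survives coding and feedback, so the blocks remain independent given the view.

The details are in Appendix D. ∎

*Corollary 3.1 (Zero–One Law):* For $n\ge2$ and privacy against the BS alone, the following are equivalent.

1) No nonempty proper subset of $[n]$ splits $W$ given $\emptyset$.
2) Every finite randomized function is realizable.
3) One-way secure aggregation over $\mathbb F_2$ is possible at a positive rate with vanishing $\eta$.
4) For some $\eta<1/4$, a protocol with feedback computes the parity of $n$ bits with error $\eta$ and reveals only the parity, up to $\eta$.

*Proof:* An inaudible WD forms a splitting set, so 1) implies Assumption 1. Theorem 3.1 then gives 2) and 3), and each of these implies 4).

Now assume 4), which also forces Assumption 1. If $\Pi_\emptyset$ had a proper block, its parity could be guessed with probability at least $1-\eta$, by Theorem 3.1(b). That parity is independent of the total parity, so privacy bounds the same probability by $1/2+\eta$. This contradicts $\eta<1/4$. ∎

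Under condition 1), any finite $(\epsilon,\delta)$-DP algorithm designed for a trusted server can thus be run over the channel. The *entire view* of the BS is then $(\epsilon,\delta+(1+e^\epsilon)\eta)$-DP.

For a general channel, the number of blocks determines the accuracy of a private FL round. Let WD $i$ hold a clipped update $\boldsymbol\Delta_i\in\mathbb R^d$ with $\|\boldsymbol\Delta_i\|\le c$. Two inputs are adjacent if one is obtained from the other by setting one update to zero. A mechanism is $(2,\epsilon)$-Rényi DP (RDP) if its laws on adjacent inputs satisfy $\mathbb E_Q[(dP/dQ)^2]\le e^\epsilon$, in both orders [15].

Consider protocols of any length that estimate $\sum_i\boldsymbol\Delta_i$ with bias at most $\eta$ and reveal to the BS, up to $\eta$, only the output of a $(2,\epsilon)$-RDP mechanism. Let $\mathcal E(\eta)$ be the infimum of their worst-case mean-square errors.

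*Proposition 3.1 (Privacy–Accuracy Trade-Off):* Under Assumption 1, let $k=|\Pi_\emptyset|$. With or without feedback,

$$\frac{k\,d\,c^2}{e^\epsilon-1}\ \le\ \lim_{\eta\to0}\mathcal E(\eta)\ \le\ \frac{k\,d\,c^2}{\epsilon}.\tag{3}$$

*Proof:* See Appendix E. ∎

The case $k=1$ is the error of a trusted curator. The case $k=n$ is the familiar factor-$n$ loss of the local model [16].

## IV. Optimal Transceivers for a Curious Multi-Antenna BS

### A. Problem Formulation

Consider the uplink of [1] with a fixed, publicly known matrix $\boldsymbol H=[\boldsymbol h_1,\dots,\boldsymbol h_n]\in\mathbb C^{m\times n}$ whose columns are nonzero. Over $N$ slots,

$$\boldsymbol Y=\sum_{i=1}^n\boldsymbol h_i\boldsymbol x_i^T+\boldsymbol Z,\qquad\mathbb E\|\boldsymbol x_i\|^2\le NP,\tag{4}$$

where $\boldsymbol Z$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Let $\mathcal S$ be a nonempty family of coalitions, each leaving at least two honest WDs.

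A rate is *achievable* if it is the limit of $\frac1N\log|\mathbb G|$ along one-way protocols with $N\to\infty$ and $\eta\to0$. Each protocol must compute the sum in a finite abelian group $\mathbb G$ and reveal only that sum to every $S\in\mathcal S$. Let $C(P)$ be the supremum of the achievable rates. Define

$$\nu\triangleq\min_{S\in\mathcal S}\ \min_{\mathcal P}\ \frac{\sum_{B\in\mathcal P}\operatorname{rank}\boldsymbol H_B-\operatorname{rank}\boldsymbol H_{S^c}}{|\mathcal P|-1},\tag{5}$$

where $\mathcal P$ ranges over the partitions of $S^c$ into at least two parts. Separating one WD from the rest shows that $\nu\le1$.

### B. Optimal Solution

*Theorem 4.1 (Exact Pre-Log):* For every $\boldsymbol H$ and $\mathcal S$,

$$\lim_{P\to\infty}\frac{C(P)}{\log P}=\nu,\qquad C(P)\le\nu\log(1+P)+O(1).\tag{6}$$

*Proof:* See Appendix G. ∎

The transceiver uses $R$ space–time combiners $\boldsymbol D_1,\dots,\boldsymbol D_R\in\mathbb C^{m\times N}$. Let $\boldsymbol\Phi_i\in\mathbb C^{R\times N}$ have rows $\boldsymbol h_i^T\boldsymbol D_r$. Then

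$$\big(\operatorname{tr}(\boldsymbol D_r^T\boldsymbol Y)\big)_{r\le R}=\sum_i\boldsymbol\Phi_i\boldsymbol x_i+\text{noise}.\tag{7}$$

Each WD fills $\ker\boldsymbol\Phi_i$ with artificial noise, in the spirit of [17]. The next lemma shows that suitable combiners make this noise cover every change of the inputs that preserves their sum.

*Lemma 4.1 (Combiner Design):* Let $R,N$ be positive integers with $R/N=\nu$. There are combiners such that:

1) every $\boldsymbol\Phi_i$ has rank $R$;
2) for every $S\in\mathcal S$ and all $(\boldsymbol\delta_i)_{i\in S^c}$ in $\mathbb C^R$ with zero sum, there are $\boldsymbol t_i\in\mathbb C^N$ with $\boldsymbol\Phi_i\boldsymbol t_i=\boldsymbol\delta_i$ and $\sum_{i\in S^c}\boldsymbol h_i\boldsymbol t_i^T=\boldsymbol0$.

*Proof:* See Appendix F. ∎

The inner minimum in (5) is the multivariate mutual information of secret-key agreement [18], [19], evaluated on a rank function. The proof of Lemma 4.1 turns an omniscience scheme for the transposed channel into a set of combiners. No key is generated and no discussion takes place.

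*Corollary 4.1 (The Price of Antennas):* Let $\boldsymbol H$ be an i.i.d. Rayleigh realization, and let $\mathcal S$ consist of all coalitions of size at most $t\le n-2$. Almost surely,

$$\nu=\frac{(n-t-m)_+}{n-t-1},\qquad\text{and}\qquad C(P)>0\ \text{ for all }P>0.$$

*Proof:* Almost surely, $\operatorname{rank}\boldsymbol H_B=\min(|B|,m)$ for all $B$. Let $n'=|S^c|$. If $n'\le m$, every numerator in (5) vanishes. If $n'>m$, a partition with a part of size at least $m$ has ratio at least $1$. Every other partition has numerator $n'-m$. The minimum is therefore $(n'-m)/(n'-1)$, attained by singletons, and it is smallest at $n'=n-t$. Positivity follows from Theorem 3.1(a) and Example 1 below. ∎

*Remark 4.1 (Two regimes):* If $m\le(n-t)/2$, distrusting the BS costs at most a factor of two in high-SNR bandwidth, however large $n$ is. If $m\ge n-t$, as in the experiments of [1], the secure rate is positive but saturates as the power grows.

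## V. Examples

*Example 1 (Gaussian uplink):* Restrict the inputs of (4) to a disc. Taking logarithms turns (1) into

$$\operatorname{Re}\sum_{i\in A}\ \sum_{j\in S^c\setminus A}\overline{(x_i-x_i')}\,\boldsymbol h_i^H\boldsymbol h_j\,(x_j-x_j')=0.$$

The blocks are thus the components of the graph on $S^c$ that joins $i$ and $j$ when $\boldsymbol h_i^H\boldsymbol h_j\ne0$. Under Rayleigh fading there is almost surely one block. The noise is essential here. Without it, and with finite constellations and full column rank, the output determines every input and all blocks are singletons.

*Example 2 (No channel knowledge at the WDs):* Let $\boldsymbol H$ be redrawn from the Rayleigh law in every slot and revealed only to the BS. Identity (1) must now hold for almost every $\boldsymbol H$, which fails for every proper cut. Secure aggregation therefore has positive rate, although the WDs cannot align their signals.

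*Example 3 (Three-way interaction):* Three WDs send bits. The output is a fixed symbol if all three agree, and is the input vector otherwise. Then $\Pi_\emptyset$ has one block, so every finite function is realizable. For each $i$, however, $\Pi_{\{i\}}$ consists of singletons. One colluder exposes both other inputs to any aggregation protocol.

## VI. Conclusions and Discussions

Whether a multiple-access channel can replace a trusted BS is decided by identity (1). A channel that violates it across every cut supports all finite secure computation in one transmission. A channel that satisfies it across some cut exposes the partial sum on each side, with or without feedback. For the Gaussian uplink, (5) gives the exact high-SNR cost.

The results have several limits. The constants in Theorem 3.1 can be very large, and part (c) makes no efficiency claim. The protocols use private randomness, so they lack the zero-artificial-noise property of [1]. The modeled channel must include all antennas of the BS. Colluders are passive, and general functions are protected against the BS alone. The exact capacity at finite SNR remains open.

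## Appendix A: Important Lemmas

*Lemma A.1 (Soft Covering [20], [21]):* Let $X$ be a finitely supported input to a memoryless channel with output $Y$. Draw $\lceil e^{N\rho}\rceil$ codewords independently from $P_X^{\otimes N}$, where $\rho>I(X;Y)$. The expected distance between $P_Y^{\otimes N}$ and the output law of a uniformly chosen codeword tends to zero.

*Lemma A.2 (Decomposable Randomized Encoding [22]):* For every function $f$ on $\{0,1\}^s$ with finite range, there is a joint law of fixed-length strings $(K_j^0,K_j^1)_{j\le s}$ with the following property. The tuple $(K_j^{u_j})_{j\le s}$ determines $f(u)$, and its law depends on $u$ only through $f(u)$.

*Lemma A.3 (Dilworth Truncation [23, Ch. 48]):* Let $F$ be an integer-valued submodular function on the subsets of $T$. There is $r\in\mathbb Z^T$ such that $r(B)\triangleq\sum_{i\in B}r_i\le F(B)$ for all nonempty $B$, and $r(T)$ is the minimum of $\sum_{B\in\mathcal P}F(B)$ over all partitions $\mathcal P$ of $T$.

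*Lemma A.4 (Rado's Theorem [23, Ch. 41]):* Let $U_1,\dots,U_s$ be subspaces of a finite-dimensional vector space. The largest dimension spanned by vectors $u_j\in U_j$, one from each subspace, is

$$\min_{J\subseteq[s]}\Big(\dim\sum_{j\in J}U_j+s-|J|\Big).$$

## Appendix B: Proof of Lemma 3.1

Suppose a splitting set $A$ separates $i$ from $j$. Fix $x_S$ and finite supports for the other inputs. By (1), for almost every $y$, the matrix $W(y|x)$ with rows $x_A$ and columns $x_{S^c\setminus A}$ has rank at most one. Under independent inputs the posterior is then a product across this cut, so $i$ and $j$ do not interact. Hence every component lies inside a block.

It remains to show that each component $A$ splits $W$. Fix $x,x'$ that agree on $S$. For $b\in\{0,1\}^{S^c}$, let $x^b$ use $x'_l$ where $b_l=1$ and $x_l$ elsewhere. Define

$$Z_y(z)=\sum_bW(y|x^b)\prod_{l\in S^c}z_l^{b_l},\qquad z\in(0,\infty)^{S^c}.$$

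If $Z_y\equiv0$, then (1) is trivial. Otherwise, let the $b_l$ be independent with odds $z_l$, and transmit $x^b$. Then

$$\operatorname{Cov}(b_i,b_j\mid Y=y)=z_iz_j\,\partial_i\partial_j\log Z_y(z).$$

Take $i\in A$ and $j\in S^c\setminus A$. Each $b_l$ is either a function of $X_l$ or independent of everything else. Since $i$ and $j$ do not interact, the covariance vanishes for almost every $y$.

Outside one null set this holds for all rational $z$, and hence for all $z$. So $\log Z_y$ is a function of $z_A$ plus a function of $z_{S^c\setminus A}$, which gives

$$Z_y(z)\,Z_y(\boldsymbol1)=Z_y(z_A,\boldsymbol1)\,Z_y(\boldsymbol1,z_{S^c\setminus A}).$$

Comparing coefficients shows that $W(y|x^b)$ has rank one across the cut. This is (1). ∎

## Appendix C: Proof of Lemma 3.3

The proof combines linear secret sharing [24] with the reduction of noisy leakage to random probing [25].

**Codes.** Choose uniformly random nested subspaces $\mathcal C_0\subset\mathcal C_1\subset\mathbb F_q^L$ of dimensions $\lceil\kappa L\rceil$ and $L-\lceil\kappa L\rceil$. A nonzero vector lies in $\mathcal C_1$ with probability at most $q^{-\kappa L}$, and likewise for $\mathcal C_0^\perp$. At most $q^{(\kappa-\eta)L}$ vectors have weight at most $4\eta L$. For large $L$, we can therefore fix the subspaces so that $\mathcal C_1$ and $\mathcal C_0^\perp$ both have minimum distance greater than $4\eta L$.

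Let $E$ be an injective linear map with $\mathcal C_1=\mathcal C_0\oplus\operatorname{im}E$. WD $i$ forms $c_i=Ew_i+r_i$, with $r_i$ uniform in $\mathcal C_0$. The weak adder is run on each coordinate.

**Correctness.** By the Chernoff bound, at most $2\eta L$ coordinates are wrong, except with probability $e^{-\eta L/3}$. The BS then decodes $\sum_ic_i\in\mathcal C_1$ and reduces it modulo $\mathcal C_0$.

**Privacy.** By Definition 3.3, the view of each run is a mixture. With probability $1-\eta$, it depends only on the equivalence class of that coordinate's inputs. With probability $\eta$, it may depend on all of them. The set $F$ of coordinates of the second kind is independent of the codewords.

Given $F$, the whole view is thus a randomized function of $(w_S,r_S)$, the sums of the $c_i$ over the parts of $\mathcal P_S$, and the restrictions $c_i|_F$.

Except with probability $e^{-\eta L/3}$, we have $|F|\le2\eta L$. The dual distance then implies that $\mathcal C_0$ projects onto $\mathbb F_q^F$. Choose a linear map $\Lambda$ into $\mathcal C_0$ with $(\Lambda v)|_F=(Ev)|_F$ for all $v$.

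For $S$-equivalent $w,w'$, couple the two executions by $r_i'=r_i-\Lambda(w_i'-w_i)$. Then

$$c_i'-c_i=(E-\Lambda)(w_i'-w_i).$$

This difference vanishes on $F$, vanishes for $i\in S$, and sums to zero over every part. The two views therefore have the same law given $F$. A simulator can run the protocol on a fixed member of each equivalence class. ∎

## Appendix D: Proof of Theorem 3.1

Amplifying a leaky gate by secret sharing follows the strategy of [8]. The passage from addition to AND, and from selection to general functions, follows [7].

**Step 1: AND gives selection.** Suppose AND is realizable against $S$ for $i,j\in S^c$. Let $i$ hold bits $(s_0,s_1)$ and let $j$ hold a bit $b$. We realize $s_b$.

Put $\Delta=s_0\oplus s_1$. WD $i$ draws uniform bits $r_1,\dots,r_K$ with parity $s_0$. WD $j$ draws uniform bits $b_1,\dots,b_K$ with parity $b$. For each $l$, they evaluate

$$r_l\wedge(1-b_l)\qquad\text{and}\qquad(r_l\oplus\Delta)\wedge b_l.$$

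With $o_l=r_l\oplus b_l\Delta$, the two results are $o_l(1-b_l)$ and $o_lb_l$. The BS obtains $\bigoplus_lo_l=s_b$.

Given $(b_l)$, the vector $(o_l)$ is uniform with parity $s_b$, so it is independent of $(b_l)$. The bit $b_l$ is disclosed only when $o_l=1$. Except with probability at most $2^{1-K}$, the disclosed bits form a proper subset of $(b_l)$ and are therefore uniform. Hence selection is realizable. Strings are selected bit by bit.

**Step 2: Selection gives addition.** Let $i$ and $j$ hold $u,v\in\mathbb F_p$. WD $i$ draws uniform $(r_a)_{a\in\mathbb F_p}$ with sum $u$. For each $a$, they select from $(r_a,r_a+a)$ using the bit $\boldsymbol1\{v=a\}$. The selected values are uniform subject to having sum $u+v$. Hence $u+v$ is realizable against $S$.

**Step 3: Part (a).** Consider all $e=(S,\{i,j\})$ such that $i,j$ interact given $S$. For each $e$, the two WDs draw independent uniform masks $u_{e,i},u_{e,j}\in\mathbb F_p$. They deliver $u_{e,i}+u_{e,j}$ by Lemma 3.2 and Steps 1 and 2, using the gate built for $S$.

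Each WD $i$ then announces $w_i-\sum_eu_{e,i}$, where the sum is over its own masks. The BS adds all announcements and all delivered values, and obtains $\sum_iw_i$.

Fix $S$, and give the adversary all masks and coins used in the additions built for other coalitions. Up to an arbitrarily small error, the rest of its view is a randomized function of the announcements and of the edge sums on the interaction graph of $S$.

Let $w,w'$ agree on $S$ and have the same block sums. By Lemma 3.1, $w'-w$ sums to zero on each component. Routing along a spanning forest gives values $\phi_{e,i}=-\phi_{e,j}$ with

$$\sum_e\phi_{e,i}=w_i'-w_i\qquad(i\in S^c).$$

The shift $u_{e,i}\mapsto u_{e,i}+\phi_{e,i}$ preserves the law of the masks and every edge sum. It makes the announcements under $w'$ equal to those under $w$. So the protocol reveals only the block sums, up to any prescribed $\eta'$.

Take $\eta'=0.01\,p^{-n}$. Each equivalence class has at most $p^n$ members, and their laws are all within $\eta'$ of one law. Their pointwise minimum thus has mass at least $0.99$. We have a $0.01$-weak adder of fixed length with $\mathcal P_S=\Pi_S$. Lemma 3.3, in which now $\kappa<0.3$, gives (a).

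**Step 4: Part (c).** Let $i,j$ lie in one block of $\Pi_\emptyset$. Run (a) over $\mathbb F_2^\ell$ with all other inputs zero. Each of $i,j$ enters $\boldsymbol0$ if its bit is $1$, and a uniform vector otherwise. The sum is $\boldsymbol0$ if both bits are $1$, and uniform in the other three cases. So AND, and by Step 1 selection, is realizable for every pair in the block.

Choose a leader in each block $B$. Approximate the coins of $f_B$ by finitely many uniform bits, and append them to the leader's input. The leader samples the labels of Lemma A.2 and announces those for its own input bits. Each remaining label is delivered by selection with the WD that holds the corresponding bit. The BS learns only the selected labels, which proves (c).

**Step 5: Part (b).** Fix the coins of the BS and the inputs and coins of $S$. Let $\omega_i$ denote the input and coins of WD $i$. The output density is

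$$p(y^N|\omega)=\prod_tW\big(y_t\,\big|\,(x_{i,t}(\omega_i,y^{t-1}))_{i\in[n]}\big).$$

By Lemma 3.1, $B$ splits $W$. Applying (1) to each factor, with Fubini's theorem, shows that this density satisfies the same identity in $\omega$. Averaging over two independent copies of the honest coins gives, for $w_S=w'_S$ and almost every $y^N$,

$$p(y^N|w)\,p(y^N|w')=p(y^N|w_B,w'_{B^c})\,p(y^N|w'_B,w_{B^c}).\tag{8}$$

Hence $w_B$ and $w_{B^c}$ are independent given $V_S$. Let $s_B,s_{B^c}$ be their sums, and let $\hat s$ be the decoder's output. Then

$$\Pr[s_B+s_{B^c}=\hat s\mid V_S]\le\max_a\Pr[s_B=a\mid V_S].$$

The left side has mean at least $1-\eta$. So the most likely value of $s_B$ is correct with at least that probability. ∎

## Appendix E: Proof of Proposition 3.1

**Upper bound.** Round each update toward zero on a fine grid. One WD in each block adds $\mathcal N(\boldsymbol0,(c^2/\epsilon)\boldsymbol I_d)$ noise, rounded to the nearest grid point. The block sums are then a post-processing of a Gaussian mechanism that is $(2,\epsilon)$-RDP [15].

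Truncate the noise symmetrically at a high level, and choose a prime $p$ large enough to prevent wraparound. Apply Theorem 3.1(a) with an error parameter that is small relative to these choices. The bias and the privacy slack can be made arbitrarily small, while the mean-square error tends to $kdc^2/\epsilon$.

**Lower bound.** Consider protocols with $\eta\to0$ and bounded mean-square error. Fix a coordinate $j$, and let $\hat s_j$ be its estimate. Let $P_0$ be the law of the view when all updates vanish. Let $P_B$ be its law when one chosen WD in block $B$ holds $c\boldsymbol e_j$ instead.

Put $M=\eta^{-1/3}$ and $L_B=\min(M,p_B/p_0)$, with $L_B=0$ where $p_0=0$. By (8),

$$\mathbb E_0[L_BL_{B'}]\le1\qquad(B\ne B').$$

The laws $P_0,P_B$ are within $\eta$ of laws $\tilde P_0,\tilde P_B$ that satisfy the RDP inequality. Since $(z-M)_+\le z^2/(4M)$, the nonnegative measure $P_B-L_BP_0$ has mass

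$$\sup_A\big(P_B(A)-MP_0(A)\big)\le(M+1)\eta+\frac{e^\epsilon}{4M}=o(1).\tag{9}$$

In particular, $\mathbb E_0L_B=1-o(1)$. Every bounded $g$ satisfies $2\tilde{\mathbb E}_Bg-\tilde{\mathbb E}_0g^2\le e^\epsilon$. Therefore

$$\mathbb E_0L_B^2\le2\mathbb E_BL_B-\mathbb E_0L_B^2\le e^\epsilon+(2M+M^2)\eta.$$

Consequently, $U=\sum_B(L_B-1)$ satisfies $\mathbb E_0U^2\le k(e^\epsilon-1)+o(1)$.

By (9), the Cauchy–Schwarz inequality and the bounded second moments,

$$\mathbb E_0[\hat s_jL_B]=\mathbb E_B\hat s_j+o(1)=c+o(1).$$

Also $\mathbb E_0\hat s_j=o(1)$, so $\mathbb E_0[\hat s_jU]=kc+o(1)$. A second use of Cauchy–Schwarz gives $\mathbb E_0\hat s_j^2\ge kc^2/(e^\epsilon-1)-o(1)$. Summing over $j$ proves the bound. ∎

## Appendix F: Proof of Lemma 4.1

If $\sum_i\boldsymbol h_i\boldsymbol t_i^T=\boldsymbol0$, then $\sum_i\boldsymbol\Phi_i\boldsymbol t_i=\boldsymbol0$. Each requirement of the lemma thus says that a matrix depending linearly on the combiners attains an upper bound on its rank. If each can be met separately, generic combiners meet them all.

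Requirement 1) can be met because $R\le N$ and $\boldsymbol h_i\ne\boldsymbol0$. For 2), fix $S$ and put $T=S^c$. By passing to the span of the columns of $\boldsymbol H_T$, assume that $\operatorname{rank}\boldsymbol H_T=m$.

Apply Lemma A.3 to $F(B)=N\operatorname{rank}\boldsymbol H_B-R$. By (5), the one-part partition attains the minimum. We obtain integers $r_i$ with $r(T)=Nm-R$ and

$$r(T\setminus B)\ge N(m-\operatorname{rank}\boldsymbol H_B)\qquad(\emptyset\ne B\subseteq T).\tag{10}$$

In particular, $r_i\ge0$. Take generic $\boldsymbol M_i\in\mathbb C^{N\times r_i}$, and define

$$\mathcal D=\{\boldsymbol D\in\mathbb C^{m\times N}:\ \boldsymbol h_i^T\boldsymbol D\boldsymbol M_i=\boldsymbol0\ \text{ for all }i\in T\}.$$

Counting constraints gives $\dim\mathcal D\ge R$.

We claim that $\boldsymbol D\mapsto\boldsymbol h_i^T\boldsymbol D$ is injective on $\mathcal D$ for each $i\in T$. Apply Lemma A.4 to $N$ copies of $\boldsymbol h_i\otimes\mathbb C^N$ and, for each $l\ne i$, $r_l$ copies of $\boldsymbol h_l\otimes\mathbb C^N$.

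In the minimum, we may take $J$ to consist of all copies belonging to a set $B$ of WDs. We may also assume $i\in B$, since including its $N$ copies raises the dimension by at most $N$. The value is then $N\operatorname{rank}\boldsymbol H_B+r(T\setminus B)$, which is at least $Nm$ by (10). For generic $\boldsymbol M_l$, the constraints defining $\mathcal D$ together with $\boldsymbol h_i^T\boldsymbol D=\boldsymbol0$ therefore force $\boldsymbol D=\boldsymbol0$. This proves the claim.

If $\dim\mathcal D>R$, append columns to one $\boldsymbol M_i$. By injectivity, each column can be chosen to lower the dimension by one. So we may assume $\dim\mathcal D=R$. Take the combiners to be a basis of $\mathcal D$.

Suppose $\sum_{i\in T}\boldsymbol c_i^T\boldsymbol\Phi_i\boldsymbol t_i=0$ whenever $\sum_{i\in T}\boldsymbol h_i\boldsymbol t_i^T=\boldsymbol0$. By linear duality, there is a matrix $\boldsymbol D$ with

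$$\boldsymbol h_i^T\boldsymbol D=\boldsymbol c_i^T\boldsymbol\Phi_i=\boldsymbol h_i^T\sum_rc_{i,r}\boldsymbol D_r\qquad(i\in T).$$

Multiplying by $\boldsymbol M_i$ shows that $\boldsymbol D\in\mathcal D$. Injectivity then gives $\boldsymbol D=\sum_rc_{i,r}\boldsymbol D_r$ for every $i$, so all $\boldsymbol c_i$ are equal. The attainable tuples $(\boldsymbol\Phi_i\boldsymbol t_i)_{i\in T}$ are thus annihilated only by constant tuples, and so they fill the zero-sum subspace. ∎

## Appendix G: Proof of Theorem 4.1

**Achievability.** Assume $\nu>0$, and fix combiners from Lemma 4.1. Fix $\gamma\in(0,1/6)$. Let $K=\lceil P^\gamma\rceil$, and let $p$ be a prime between $P^{1/2-3\gamma}$ and $2P^{1/2-3\gamma}$.

Represent $w_i\in\mathbb F_p^{2R}$ as a vector in $\mathbb C^R$ with real and imaginary parts in $\{0,\dots,p-1\}$. WD $i$ forms $\boldsymbol a_i=w_i+p\boldsymbol k_i$, where the $2R$ real components of $\boldsymbol k_i$ are independent and uniform on $\{0,\dots,K-1\}$. It sends

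$$\boldsymbol x_i=K\boldsymbol\Phi_i^+\boldsymbol a_i+\boldsymbol g_i,$$

where $\boldsymbol g_i$ is isotropic complex Gaussian on $\ker\boldsymbol\Phi_i$ with variance $P/2$ per dimension. The first term has norm $O(P^{1/2-\gamma})$, so the power constraint holds for large $P$.

By (7), the BS obtains $K\sum_i\boldsymbol a_i$ plus noise of bounded variance. Dividing by $K$, rounding, and reducing modulo $p$ gives the sum with error $o(1)$ as $P\to\infty$.

For privacy, fix $S\in\mathcal S$ and $i_0\in T=S^c$. Remove the coalition's signals, which are independent of the rest. Put $\boldsymbol\sigma=\sum_{i\in T}\boldsymbol a_i$ and $\boldsymbol\delta_i=\boldsymbol a_i-\boldsymbol\sigma\,\boldsymbol1\{i=i_0\}$. Choose $\boldsymbol t_i$ as in Lemma 4.1, linearly in $(\boldsymbol\delta_i)$. Then $\boldsymbol v_i=\boldsymbol\Phi_i^+\boldsymbol\delta_i-\boldsymbol t_i$ lies in $\ker\boldsymbol\Phi_i$, and the remaining output is

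$$K\boldsymbol h_{i_0}(\boldsymbol\Phi_{i_0}^+\boldsymbol\sigma)^T+\sum_{i\in T}\boldsymbol h_i(\boldsymbol g_i+K\boldsymbol v_i)^T+\boldsymbol Z.$$

The shifts $K\boldsymbol v_i$ are uniformly $o(\sqrt P)$, and the dimension is fixed. The pointwise infimum of the shifted Gaussian densities therefore has mass $1-o(1)$. Given $(\boldsymbol a_i)$, the output law thus dominates a measure of mass $1-o(1)$ that depends only on $\boldsymbol\sigma$.

Next, $\boldsymbol\sigma=\boldsymbol s+p(\boldsymbol u+\sum_{i\in T}\boldsymbol k_i)$, where $\boldsymbol s$ is the honest sum modulo $p$ and the carry $\boldsymbol u$ has components in $\{0,\dots,n\}$. As $\boldsymbol u$ varies, the laws of $\boldsymbol u+\boldsymbol k_{i_0}$ share a part of mass at least $1-2Rn/K$.

The protocol is therefore an $o(1)$-weak adder over the additive group of $\mathbb F_{p^{2R}}$, with $\mathcal P_S=\{S^c\}$. Lemma 3.3 gives

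$$C(P)\ge(1-o(1))\frac{2R\log p}{N}=(1-o(1))(1-6\gamma)\,\nu\log P.$$

Let $\gamma\to0$.

**Converse.** Fix $S\in\mathcal S$ and a partition of $T=S^c$ into $k\ge2$ parts. Give the WDs in $T$ independent uniform inputs $w$, and give those in $S$ the input zero. Let $X$ be the signals of $T$, and let $Y=\boldsymbol H_TX+Z$. The view is equivalent to $Y$ together with independent coins. Put $g=\log|\mathbb G|$.

For a part $B$, conditioning on $w_{T\setminus B}$ and on these coins does not change $I(w_B;Y|X_{T\setminus B})$. It makes the sum over $B$ decodable, so Fano's inequality gives

$$I(w_B;Y|X_{T\setminus B})\ge(1-\eta)g-\log2.$$

By privacy, the law of $w$ given its sum and $Y$ is, on average, within $2\eta$ of its law given the sum alone. Continuity of entropy gives

$$I(w;Y)\le g+2n\eta g+\log2.$$

The parts transmit independently given $w$. By the chain rule,

$$\sum_BI(X_B;Y|X_{T\setminus B},w)\ge I(X;Y|w)=I(X;Y)-I(w;Y).$$

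Also $I(X_B;Y|X_{T\setminus B})=I(w_B;Y|X_{T\setminus B})+I(X_B;Y|X_{T\setminus B},w)$. Combining these facts,

$$(k-1-3n\eta)g-(n+1)\log2\le\sum_BI(X_B;Y|X_{T\setminus B})-I(X;Y).\tag{11}$$

Let $\boldsymbol A$ be block diagonal with blocks $\boldsymbol H_B$, and let $V=\boldsymbol AX+Z'$ with fresh standard noise. The sum on the right of (11) equals $I(X;V)$. The right side is therefore at most $I(X;V|Y)=h(V|Y)-h(Z')$, where $h$ is differential entropy.

Put $\boldsymbol A_0=\boldsymbol A(\boldsymbol I-\boldsymbol H_T^+\boldsymbol H_T)$. Since $\ker\boldsymbol A\subseteq\ker\boldsymbol H_T$,

$$\operatorname{rank}\boldsymbol A_0=\sum_B\operatorname{rank}\boldsymbol H_B-\operatorname{rank}\boldsymbol H_T.$$

Moreover,

$$V-\boldsymbol A\boldsymbol H_T^+Y=\boldsymbol A_0X+Z'-\boldsymbol A\boldsymbol H_T^+Z.$$

The time-averaged second-moment matrix of $X$ is at most $nP\boldsymbol I$. The Gaussian maximum-entropy bound therefore gives

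$$h(V|Y)-h(Z')\le N\big(\operatorname{rank}\boldsymbol A_0\cdot\log(1+P)+O(1)\big),$$

with a constant depending only on $\boldsymbol H$. Divide (11) by $N$, let $N\to\infty$ and $\eta\to0$, and minimize over $S$ and the partition. ∎
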